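# Sharp Error Thresholds for the Data-Driven Algebraic Equation in Adaptive Control of Positive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive controller of Bencherki and Rantzer (2024) for positive linear systems solves, at every step, a Bellman equation built from a least-squares estimate. This estimate need not be a positive system. We determine how accurate it has to be, in terms of $\theta=\rho\beta$, where $\rho$ bounds the estimation error and $\beta$ bounds the normalized optimal cost.

A nonnegative solution exists for $\theta\le 1/2$ and is unique for $\theta\le 1/3$. Both constants are sharp. The constant $1/3$ is also the exact stability margin, uniformly in $\beta$, of the controller without forgetting. With nonnegative states and summable disturbances and exploration, the cost is finite for $\theta\le1/3$. For every $\theta>1/3$ the state can diverge exponentially after all noise has stopped, although the equation is uniquely solvable at each step and each gain is stabilizing.

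A solution can be computed in polynomial time for fixed $\theta\le1/3$, where the endpoint uses a recent algorithm for nonexpansive maps. The problem is PPAD-complete for $1/3<\theta\le1/2$, and solvability is NP-complete for $\theta>1/2$. Finally, we give a modified equation that is solved by one linear program. Under the same closed-loop assumptions, it drives the state to zero for all $\theta<1$, with finite cost for $\theta<1/2$.

## 1 Introduction

Optimal control of a positive system with linear cost reduces to an algebraic equation with one unknown per state. The class studied by Ohlin et al. (2024) includes routing networks and Stochastic Shortest Path (SSP) problems. The equation has a unique nonnegative solution, which can be found by value iteration or linear programming; see also Li and Rantzer (2023) and Li and Bertsekas (2025). All of this rests on monotonicity of the Bellman operator, which comes from positivity of the plant.

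Bencherki and Rantzer (2024), henceforth [BR], obtain an adaptive controller by replacing the plant in this equation with data correlation matrices. They bound the solution of the resulting *data-driven algebraic equation* when $\rho\beta<1$, and they bound the closed-loop cost under a stronger smallness condition. Their analysis starts from a given solution. However, least squares does not respect signs. A zero entry of the plant can be estimated as negative however small the error is, and monotonicity is then lost. We therefore ask:

*How large can $\rho\beta$ be before the data-driven equation stops defining a controller that is unique, computable and stabilizing?*

Other designs for unknown positive systems use sets of data-consistent models (Miller et al., 2023) or minimax dynamic programming (Rantzer, 2025). For adaptive linear quadratic control, Bartos et al. (2025) prove stability when the parameter set is small enough. Non-monotone Bellman equations are familiar from function approximation, where solutions can fail to exist (de Farias and Van Roy, 2000).

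The closest results we know are those of Lim and Lee (2025) and Chatterjee et al. (2025). Both prove existence and uniqueness under dominance or stability conditions imposed across policies. The latter also prove NP-completeness for general linear equations with min operators. Such conditions do not cover the present problem, where many gains may be destabilizing, and these results do not locate a threshold in the estimation error.

### 1.1 Contributions and outline of the paper

**Contributions.** The table gives the worst-case behavior over all dimensions and all $\beta$. The last row assumes no forgetting, nonnegative states, and summable disturbances and exploration.

| | $\theta\le 1/3$ | $1/3<\theta\le1/2$ | $\theta>1/2$ |
|---|---|---|---|
| Nonnegative solutions | exactly one | at least one, possibly many | possibly none |
| Computation | polynomial time | PPAD-complete | solvability NP-complete |
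| Closed loop | finite cost | can diverge | can diverge |

Every gain produced by the equation stabilizes the plant when $\theta<1/2$. The loss of stability at $1/3$ is thus caused by the adaptation itself, and it occurs even though the estimates converge. We remove it by replacing the estimated Bellman operator with its least monotone majorant.

**Applications.** All plants in the hardness proofs are SSP problems. The closed-loop counterexample also has an SSP version, in which no mass ever reaches the goal.

**Outline.** Section 2 states the problem and Section 3 the results. Section 4 describes the two-state example behind the instability, and Section 5 concludes. The proofs are in the appendix.

### 1.2 Notation

Inequalities, absolute values and minima between vectors are entrywise. As in [BR], the exception is $\min\{y,0\}$, which denotes the smallest of $0$ and the entries of $y$. We write $\|\cdot\|$ for the maximum norm, and $\|\cdot\|_1$ for the 1-norm and its induced matrix norm. The unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. A map $G$ is monotone if $v\le y$ implies $G(v)\le G(y)$. For positive vectors,
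$$\Delta(v,y)\triangleq\min\{\tau\ge1:\ v\le\tau y,\ y\le\tau v\}-1 ,$$
so that $\log(1+\Delta)$ is the metric of Thompson (1963).

## 2 Problem setup

Consider the plant
$$x(t+1)=Ax(t)+Bu(t)+w(t)\tag{1}$$
with state $x\in\mathbb R^n_+$ and stage cost $s^\top x+r^\top u$. The input $u\in\mathbb R^m_+$ consists of blocks $u_1,\dots,u_n$, and $B$ and $r$ are partitioned accordingly. An input is feasible if $\mathbf 1^\top u_i\le E_i^\top x$ for all $i$, where the $E_i^\top$ are the rows of a known matrix $E\ge0$. We assume $r\ge0$ and $s>0$, and scale the cost so that $\min_i s_i=1$.

Let $\mathcal K$ be the finite set of gains in which each block $K_i$ is either zero or has one row equal to $E_i^\top$ and all other rows zero. Put $c_K=s+K^\top r\ge\mathbf 1$ and $M_K=(A+BK)^\top$. The Bellman operator is
$$T(v)\triangleq s+A^\top v+\sum_{i=1}^n\min\{r_i+B_i^\top v,0\}E_i=\min_{K\in\mathcal K}\,(c_K+M_Kv).$$
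A gain is *greedy* at $v$ if it selects a minimizing term in every block. Such a gain attains the last minimum in all coordinates at once.

**Definition 1.** A model is *positive* if $M_K\ge0$ for all $K\in\mathcal K$. The set $\mathcal M_\beta$ consists of the positive models for which $p=T(p)$ has a solution $0\le p\le\beta\mathbf 1$.

The optimal cost from $x$ is then $p^\top x$. The further assumption on $s$ and $r$ made in [BR] is not needed here, and it holds in all our examples.

### 2.1 The data-driven algebraic equation

Let $z=[x^\top\ u^\top]^\top$. The controller of [BR] updates
$$\Sigma(t+1)=\lambda\Sigma(t)+z(t)z(t)^\top,\qquad \bar\Sigma(t+1)=\lambda\bar\Sigma(t)+x(t+1)z(t)^\top,$$
from $\Sigma(0)\succ0$ and $\bar\Sigma(0)=0$. Write $\Theta=[A\ B]$ and $\hat\Theta=[\hat A\ \hat B]=\bar\Sigma\Sigma^{-1}$, and let $\hat T$ and $\hat M_K$ be formed from $\hat\Theta$. By [BR, Remark 4], the data-driven algebraic equation amounts to
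$$\hat p=\hat T(\hat p).\tag{2}$$
A *solution* will always mean a nonnegative solution. The controller applies a gain that is greedy for $\hat T$ at a solution.

### 2.2 Problem formulation

Define $d(\Theta,\Theta')=\|A-A'\|_1+\|E\|_1\|B-B'\|_1$. Since $\|K\|_1\le\|E\|_1$,
$$\|(M_K-M_K')v\|\le d(\Theta,\Theta')\|v\|,\qquad \|T(v)-T'(v)\|\le d(\Theta,\Theta')\|v\|.\tag{3}$$

**Assumption 1.** The plant belongs to $\mathcal M_\beta$, and $d(\Theta,\hat\Theta)\le\rho=\theta/\beta$.

**Remark 1.** This is the error bound used in the proofs of [BR]. Their displayed condition attaches the factor $\|E\|_1$ to the other term. The two versions agree when $E=I$, which holds in all our counterexamples.

For $\theta<1$ we use the notation
$$R=\frac{\beta}{1-\theta},\qquad \kappa=\rho R=\frac{\theta}{1-\theta},\qquad \sigma=1-\kappa=\frac{1-2\theta}{1-\theta},\qquad \mathcal B=\Big\{v:\ 0\le v\le\frac{p}{1-\theta}\Big\}.$$
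Note that $\mathcal B\subseteq[0,R]^n$. The thresholds $\theta=1/3$ and $\theta=1/2$ correspond to $\kappa=1/2$ and $\kappa=1$.

**Definition 2.** A *run* is a trajectory of (1) with $\lambda=1$ and $x(t)\ge0$ for all $t$, such that for some $t_0$:

- Assumption 1 holds for $\hat\Theta(t)$ at every $t\ge t_0$;
- $u(t)=K(t)x(t)+\epsilon(t)$ for $t\ge t_0$, where $K(t)$ is greedy at a solution of (2) at time $t$;
- the disturbance $w$ and the exploration $\epsilon$ are absolutely summable.

The inputs before $t_0$ form an arbitrary initial experiment.

## 3 Main results

Four supporting results come first. Lemma 1 is a version of the comparison argument for concave operators of Krasnosel'skii (1964).

**Lemma 1.** *Let $G:\mathbb R^n_+\to\mathbb R^n$ be monotone with concave components, and let $G(0)\ge a\mathbf 1$ with $a>0$. If $v,y\ge0$ and $\delta\ge0$ satisfy $G(y)\le y$ and $v\le G(v)+\delta\mathbf 1$, then $v\le(1+\delta/a)y$.*

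**Lemma 2.** *Let Assumption 1 hold with $\theta<1$.*

*(a) If $0\le v\le T(v)+\rho\|v\|\mathbf 1$, then $v\in\mathcal B$.*

*(b) If $v\in\mathcal B$, then $T(v)+\rho\|v\|\mathbf 1\le p/(1-\theta)$. If $v\in[0,R]^n$, then $\hat T(v)\ge\sigma\mathbf 1$.*

*(c) Let $\theta<1/2$, let $v\in\mathcal B$ satisfy $v\ge\hat T(v)$, and let $K$ be greedy for $\hat T$ at $v$. Then*
$$v\ge\sigma c_K+M_Kv.\tag{4}$$
*Moreover, $A+BK$ is Schur stable, and its cost vector $p_K=\sum_{k\ge0}M_K^kc_K$ satisfies $p\le p_K\le v/\sigma$.*

The next lemma is our substitute for monotonicity of $\hat T$, and it is the source of the constant $1/3$.

**Lemma 3.** *Let Assumption 1 hold with $\theta\le1/3$, and put $\varphi(\Delta)=(1-2\kappa)\Delta+\kappa\Delta^2/(1+\Delta)$.*

*(a) For positive $v,y\in\mathcal B$,*
$$\Delta(\hat T(v),\hat T(y))\le\Delta(v,y)-\varphi(\Delta(v,y))/R.$$

*(b) Suppose two estimates satisfy Assumption 1 and are at distance $\delta$ from each other. If $v$ and $y$ solve the corresponding equations (2), then $\varphi(\Delta(v,y))\le R\delta$.*

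Lemma 4 follows from standard least-squares identities (Goodwin and Sin, 1984).

**Lemma 4.** *If $\lambda=1$ and $w$ is square summable, then*
$$D\triangleq\sum_{t\ge t_0}d\big(\hat\Theta(t+1),\hat\Theta(t)\big)<\infty .$$
*Moreover, the prediction error $\pi(t)=x(t+1)-\hat\Theta(t)z(t)$ satisfies $\|\pi(t)\|/(1+\|z(t)\|)\to0$.*

**Proof.** See Appendix A.1–A.4. ∎

### 3.1 Solvability

**Theorem 1.** *Under Assumption 1, the following hold.*

*(i) If $\theta<1$, every solution of (2) satisfies $\sigma p\le\hat p\le p/(1-\theta)$.*

*(ii) If $\theta\le1/2$, a solution exists. If $\theta<1/2$, every gain $K$ that is greedy at a solution is stabilizing, and $p_K\le p/(1-2\theta)$.*

*(iii) If $\theta\le1/3$, the solution is unique. The iteration $v^{k+1}=\hat T(v^k)$, $v^0=0$, converges to it, and for $k\ge1$,*
$$\|v^k-\hat p\|\le3\beta^2\Big(1-\frac{1-3\theta}{\beta}\Big)^{k-1}.$$

*For every $\beta\ge1$, two-state examples show that the thresholds and the cost factor are sharp. There can be a continuum of solutions for any $\theta>1/3$. There can be no solution for any $\theta>1/2$. The factor $1/(1-2\theta)$ is attained.*

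**Proof.** See Appendix A.6. ∎

**Remark 2.** Part (i) is the bound of [BR, Theorem 1]. The proof there applies a comparison lemma to the estimated model. That lemma would imply uniqueness, so it cannot hold for all estimates once $\theta>1/3$. Our proof compares only with the true plant and shows that the bound remains valid.

**Remark 3.** For a model in $\mathcal M_\beta$, the solution maximizes $\mathbf 1^\top v$ subject to $0\le v\le T(v)$. With $\hat T$ in place of $T$, this linear program can return a non-solution for arbitrarily small $\theta>0$. An example is given in Appendix A.6.

### 3.2 Performance analysis

**Theorem 2.** *(i) If $\theta\le1/3$, every run has finite cost, and hence $x(t)\to0$. If $\theta<1/3$, then with $D$ as in Lemma 4,*
$$\sum_{t\ge t_0}c_{K(t)}^\top x(t)\le\frac{\exp\big(\beta D/(1-3\theta)\big)}{1-2\theta}\Big(p^\top x(t_0)+\sum_{t\ge t_0}p^\top|B\epsilon(t)+w(t)|\Big).\tag{5}$$

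*(ii) Let $\theta>1/3$. For every sufficiently large $\beta$, there are a two-state plant in $\mathcal M_\beta$ and a number $\mu>1$ with the following property. For every $\Sigma(0)\succ0$ there is a run with feasible inputs in which, for all $t\ge t_0$:*

- *$w(t)=0$ and $\epsilon(t)=0$;*
- *equation (2) has exactly one solution, and the greedy gain $K(t)$ is unique;*
- *$A+BK(t)$ is Schur stable;*
- *$\|x(t)\|_1=\mu^{t-t_0}$.*

**Proof.** See Appendix A.8. ∎

**Remark 4.** For $\theta<1/2$, inequality (4) and Theorem 1(i) give $c_K+M_Kp\le p/(1-2\theta)$. In contrast to [BR, Theorem 2], this factor depends on $\theta$ alone. Since $p\le\beta c_K$,
$$M_Kp\le p-\Big(1-\frac{2\theta\beta}{1-2\theta}\Big)c_K .$$
Thus $p^\top x$ is a storage function for any forgetting factor when $2\theta(1+\beta)<1$. We do not determine the exact margin for $\lambda<1$.

### 3.3 Computational complexity

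Fix a rational $\theta>0$. An instance consists of rational data $(\hat A,\hat B,E,s,r,\beta)$, with the promise that Assumption 1 holds for some plant. The plant is not given. Recall that PPAD is the class for which computing a Nash equilibrium of a two-player game is complete.

**Theorem 3.** *(i) If $\theta\le1/3$, the exact solution of (2) can be computed in polynomial time.*

*(ii) If $1/3<\theta\le1/2$, computing a solution is PPAD-complete. For some $\delta>0$ depending only on $\theta$, it is PPAD-hard even to find $v$ with $\|\hat T(v)-v\|\le\delta$.*

*(iii) If $\theta>1/2$, deciding whether a solution exists is NP-complete.*

*The hardness statements hold for every fixed rational $\beta\ge1$, with $E=I$, $s=\mathbf 1$, $r=0$ and two inputs per state.*

**Proof.** See Appendix A.9. ∎

**Remark 5.** For fixed $\theta<1/3$, the algorithm uses only linear programming. At $\theta=1/3$ it also uses OpenAI's recent polynomial-time fixed point algorithm for the maximum norm, which we cite from preprints (Fearnley, 2026; Lu et al., 2026).

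The hard instances can occur in operation. By Lemma 5 in the appendix, each of them is the exact least-squares estimate along a trajectory with nonnegative states and feasible inputs.

### 3.4 A monotone data-driven equation

Define the least monotone majorant of $\hat T$ on $\mathbb R^n_+$ by
$$\bar T(v)_i\triangleq\max_{0\le y\le v}\hat T(y)_i .$$
It coincides with $\hat T$ when the estimate is positive. The *modified controller* solves
$$\text{maximize }\ \mathbf 1^\top v\quad\text{subject to}\quad 0\le y^i\le v,\quad v_i\le\hat T(y^i)_i,\quad i=1,\dots,n,\tag{6}$$
over $v,y^1,\dots,y^n$. It then applies a gain that is greedy for $\hat T$ at the optimal $v$. With one extra variable for each inner minimum, (6) is a linear program of polynomial size. It requires no knowledge of $\rho$ or $\beta$.

**Theorem 4.** *Let Assumption 1 hold with $\theta<1$.*

*(i) The equation $\bar p=\bar T(\bar p)$ has exactly one solution. It is the optimal $v$ in (6), and $s\le\bar p\le p/(1-\theta)$.*

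*(ii) Define runs of the modified controller as in Definition 2, with $\bar p$ in place of a solution of (2). In every such run, $x(t)\to0$.*

*(iii) If $\theta<1/2$, the gain satisfies $p_K\le p/(1-2\theta)$, and every such run satisfies (5) with $1-3\theta$ replaced by $1-\theta$.*

*For any $\theta>1/2$ and $\beta\ge1$, there is an estimate for which no fixed feasible gain stabilizes all plants satisfying Assumption 1.*

**Proof.** See Appendix A.10. ∎

## 4 Example

Take $n=2$, $E=A=I$, $s=\mathbf 1$ and $r=0$. Each state $i$ has three inputs, and mass assigned to none of them is called idle. The table lists the successor of one unit of mass at state $i$, where $j$ denotes the other state.

| action | plant | nominal estimate |
|---|---|---|
| idle | $e_i$ | $e_i$ |
| drain | $(1-1/\beta)e_i$ | $(1-1/\beta+h)e_i$ |
| slow | $(1-h)e_i$ | $(1-h)e_i-he_j$ |
| transfer | $\mu e_j$ | $\mu e_j$ |

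Here $\mu\ge1$ and $1/3<h\beta<1/2$. The plant has $p=\beta\mathbf 1$, and the nominal estimate has error $h$. We require
$$\frac{1+\mu/h}{1+\mu}<\frac{1}{1/\beta-h}.\tag{7}$$
For fixed $h\beta>1/3$, this holds when $\beta$ is large and $\mu$ is close to $1$. The choice $\mu=1$ gives an SSP problem.

For instance, let $\beta=6$, $h=1/15$ and $\mu=3/2$, so that $h\beta=0.4$. The nominal equation is solved by the whole segment from $(9.4,\,5.6)$ to $(5.6,\,9.4)$. An arbitrarily small asymmetry between the two estimated slow actions leaves a single solution, near one endpoint. The corresponding closed-loop matrices are
$$\begin{bmatrix}0&0\\3/2&14/15\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}14/15&3/2\\0&0\end{bmatrix}.$$
Both are stable. After a suitable initial experiment, however, each noise-free observation reverses the asymmetry. The two matrices then alternate, and the mass moves back and forth while growing by $3/2$ per step.

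For the same nominal estimate, (6) gives $\bar p=(9.4,\,9.4)$. Its greedy gain uses the slow action at both states, and the closed-loop matrix is $(14/15)I$.

## 5 Conclusion

Least squares can destroy the monotonicity behind optimal control of positive systems. For the controller of [BR], uniqueness, tractability and stability without forgetting are guaranteed up to $\rho\beta=1/3$, and existence up to $\rho\beta=1/2$. Beyond these values the guarantees fail, with tractability lost unless PPAD can be solved in polynomial time. The monotone majorant restores a well-defined and convergent controller throughout $\rho\beta<1$, under the assumptions of Definition 2. The exact margins with forgetting, or with persistent disturbances, remain open.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

We have $y\ge G(y)\ge G(0)>0$. For $\tau\ge1$, concavity gives $G(y)\ge\tau^{-1}G(\tau y)+(1-\tau^{-1})G(0)$. Hence
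$$G(\tau y)\le\tau y-(\tau-1)a\mathbf 1.\tag{8}$$
Let $\tau=\max_iv_i/y_i$. If $\tau\le1$, there is nothing to prove. Otherwise, monotonicity and (8) give $v\le\tau y-(\tau-1)a\mathbf 1+\delta\mathbf 1$. At a maximizing coordinate this says $(\tau-1)a\le\delta$. ∎

### A.2 Proof of Lemma 2

The operator $T$ is monotone and concave, and $T(0)=s\ge\mathbf 1$.

(a) Lemma 1 gives $v\le(1+\rho\|v\|)p$. Thus $\|v\|\le\beta+\theta\|v\|$, so $\|v\|\le R$. It remains to note that $1+\rho R=1/(1-\theta)$.

(b) Use (8) with $y=p$ and $\tau=1+\kappa$. For $v\in\mathcal B$ it gives $T(v)\le p/(1-\theta)-\kappa\mathbf 1$, while $\rho\|v\|\le\kappa$. For $v\in[0,R]^n$, (3) gives $\hat T(v)\ge T(v)-\kappa\mathbf 1\ge\sigma\mathbf 1$.

(c) By (3) and $c_K\ge\mathbf 1$,
$$v\ge c_K+\hat M_Kv\ge c_K+M_Kv-\kappa\mathbf 1\ge\sigma c_K+M_Kv .$$
Iterating shows that the series for $p_K$ converges and is at most $v/\sigma$. Since $M_K\ge0$ and $c_K>0$, it follows that $M_K^k\to0$. Finally, $T(p_K)\le p_K$, so Lemma 1 gives $p\le p_K$. ∎

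### A.3 Proof of Lemma 3

Let $v,y\in\mathcal B$ be positive, and write $\Delta=\Delta(v,y)$ and $\tau=1+\Delta$. Then
$$0\le\tau y-v\le(\tau-\tau^{-1})y\le(\tau-\tau^{-1})R\mathbf 1.$$
Let $K$ be greedy for $\hat T$ at $y$. Using $M_K\ge0$ and (3),
$$\tau\hat T(y)-\hat T(v)\ge(\tau-1)c_K+\hat M_K(\tau y-v)\ge\big(\tau-1-\kappa(\tau-\tau^{-1})\big)\mathbf 1=\varphi(\Delta)\mathbf 1.\tag{9}$$

(a) Since $\kappa\le1/2$, we have $\varphi\ge0$. By Lemma 2(b), $\sigma\mathbf 1\le\hat T(y)\le R\mathbf 1$. So (9) implies $\hat T(v)\le(\tau-\varphi(\Delta)/R)\hat T(y)$. The same holds with $v$ and $y$ exchanged.

(b) By Lemma 2(a,b), both solutions are positive and lie in $\mathcal B$. After exchanging them if necessary, $v_i=\tau y_i$ for some $i$. Let $\hat T$ be the operator that fixes $y$. By (3), $v\le\hat T(v)+R\delta\mathbf 1$. Coordinate $i$ of (9) now gives $0=\tau y_i-v_i\ge\varphi(\Delta)-R\delta$. ∎

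### A.4 Proof of Lemma 4

We omit the argument $t$ and mark time $t+1$ by a plus. Put
$$\omega=1+z^\top\Sigma^{-1}z,\qquad \tilde\Theta=\hat\Theta-\Theta,\qquad V=\operatorname{tr}(\tilde\Theta\Sigma\tilde\Theta^\top).$$
The Sherman–Morrison formula gives
$$\hat\Theta_+-\hat\Theta=\pi z^\top\Sigma_+^{-1}=\frac{\pi z^\top\Sigma^{-1}}{\omega},\qquad \operatorname{tr}(\Sigma^{-1}-\Sigma_+^{-1})=\frac{\|\Sigma^{-1}z\|_2^2}{\omega}.$$
Since $w=\pi+\tilde\Theta z$,
$$V_+=V+\|\tilde\Theta z\|_2^2+2\pi^\top\tilde\Theta z+(1-\omega^{-1})\|\pi\|_2^2=V+\|w\|_2^2-\|\pi\|_2^2/\omega.$$
Hence
$$\sum_{t\ge t_0}\|\pi\|_2^2/\omega\le C\triangleq V(t_0)+\sum_{t\ge t_0}\|w\|_2^2<\infty .$$
Together with $\omega\le1+z^\top\Sigma(0)^{-1}z$, this proves the claim on $\pi$. By the Cauchy–Schwarz inequality,
$$\sum_{t\ge t_0}\|\hat\Theta_+-\hat\Theta\|_F=\sum_{t\ge t_0}\frac{\|\pi\|_2}{\sqrt\omega}\cdot\frac{\|\Sigma^{-1}z\|_2}{\sqrt\omega}\le\sqrt{C\operatorname{tr}\Sigma(t_0)^{-1}} .$$
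As $d$ is bounded by a constant times the Frobenius distance, $D$ is finite. ∎

### A.5 A family of instances

An example for one value of $\theta$ is also an example for every larger value. So we take $0<\theta<1$. Let $E=A=\hat A=I$, $s=\mathbf 1$ and $r=0$.

Every state $i$ has a *drain* input, whose column is $-e_i/\beta$ in $B$ and $-e_i/R$ in $\hat B$. It may have one further input *of type* $(\alpha,\gamma)$, where
$$0\le\alpha\le1,\qquad\gamma\in\mathbb R^n_+,\qquad\|\gamma\|_1\le\kappa.$$
The column of this input is $-\alpha e_i/R$ in $B$ and $-(\alpha e_i+\gamma)/R$ in $\hat B$.

The plant is an SSP problem with $p=\beta\mathbf 1$. Assumption 1 holds because $1/\beta-1/R=\kappa/R=\rho$. Moreover,
$$\hat T(Rv)_i-Rv_i=1-\max\{0,\ v_i,\ \alpha v_i+\gamma^\top v\},\tag{10}$$
where the last term is absent at a state with only a drain.

Given $b\ge0$, a nonzero $g\in\mathbb R^n_+$ and a small $\eta>0$, choose
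$$\alpha=\frac1{1+\|g\|_1-\eta b},\qquad\gamma=\alpha g.$$
This type is admissible for all sufficiently small $\eta$, provided that
$$\frac{\|g\|_1}{1+\|g\|_1}<\kappa.\tag{11}$$
We use the same $\eta$ at all states and substitute $v=\mathbf 1-\eta\xi$. Then (10) equals
$$-\max\{-1,\ -\eta\xi_i,\ \alpha\eta(b-g^\top\xi-\xi_i)\}.$$
It vanishes exactly when
$$\xi_i=\max\{0,\ b-g^\top\xi\}.\tag{12}$$
If its absolute value is at most $\delta<1$, then (12) holds up to an error $\delta/(\alpha\eta)$.

Equations of the form (12) resemble best responses in directed public goods games, for which Papadimitriou and Peng (2021) proved PPAD-hardness. What matters here is that (11) permits amplification, meaning $\|g\|_1>1$, exactly when $\theta>1/3$.

### A.6 Proof of Theorem 1 and Remark 3

(i) The upper bound follows from (3) and Lemma 2(a). The lower bound follows from Lemma 2(c) if $\theta<1/2$. Otherwise it is trivial, since $\sigma\le0$.

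(ii) For $\theta\le1/2$, Lemma 2(b) and (3) show that $\hat T$ maps $\mathcal B$ into itself. Brouwer's theorem gives a solution. The remaining claims follow from Lemma 2(c) and $\sigma(1-\theta)=1-2\theta$.

(iii) The function $\varphi$ is continuous, and it is positive for $\Delta>0$. Lemma 3(b) with $\delta=0$ gives uniqueness.

For $k\ge1$, the iterates are positive and lie in $\mathcal B$. By Lemma 3(a), the numbers $\Delta_k=\Delta(v^k,\hat p)$ satisfy $\Delta_{k+1}\le\Delta_k-\varphi(\Delta_k)/R$, so they tend to zero. For the rate, note that
$$\varphi(\Delta)/R\ge(1-3\theta)\Delta/\beta .$$
Also, $v^1=s$ and $s/2\le\hat p\le Rs$ with $R\le3\beta/2$. Thus $\Delta_1\le2\beta$, and $\|v^k-\hat p\|\le R\Delta_k$ gives the stated bound.

*Sharpness.* We use A.5 with two states.

- If $\theta>1/3$, then (11) admits the equations $\xi_1=\max\{0,1-\xi_2\}$ and $\xi_2=\max\{0,1-\xi_1\}$. Every $\xi\ge0$ with $\xi_1+\xi_2=1$ gives a solution.
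- If $\theta>1/2$, give state 1 only a drain, and give state 2 an input of type $(0,\kappa e_1)$. The equation forces $v_1=1$ and $\kappa v_1\le1$. This is impossible because $\kappa>1$.
- If $\theta<1/2$, use the type $(\sigma,\kappa e_1)$ instead. Then $v=\mathbf 1$ gives a solution at which this input is greedy. Its true cost from state 2 is $R/\sigma=\beta/(1-2\theta)$.

*Remark 3.* Let $0<\theta\le1/2$. Give state 1 only a drain, and give each of $k>1/\kappa$ further states an input of type $(1,\kappa e_1)$. The scaled linear program maximizes $\mathbf 1^\top v$ subject to $0\le v\le\mathbf 1$ and $v_i+\kappa v_1\le1$ for $i>1$. Its optimum has $v_1=0$, whereas every solution has $v_1=1$. ∎

### A.7 Realizing an estimate by data

Let $E=I$ and $N=n+m$. Let $\zeta\in\mathbb R^N$ list the inputs together with the idle masses $x_i-\mathbf 1^\top u_i$. This is an invertible linear function of $z$. The state is nonnegative and the input is feasible exactly when $\zeta\ge0$.

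A model becomes a matrix $P$ with $Ax+Bu=P\zeta$. Its columns are the successors of unit masses. When the correlation matrices are written in these coordinates, the estimate is still $\bar\Sigma\Sigma^{-1}$.

**Lemma 5.** *Let $\lambda=1$. Suppose each state $i$ has a drain input whose column in a given matrix $P^\circ$ is $ae_i$, with $0<a<1$. Let $Q\succ\Sigma(0)$, $\Xi\in\mathbb R^{n\times N}$ and $\bar x\ge0$. Then there is a finite trajectory of (1), with $\zeta(t)\ge0$ and $x(t_0)=\bar x$, such that*
$$\Sigma(t_0)=Q+\Lambda\zeta_0\zeta_0^\top+H,\qquad\bar\Sigma(t_0)=P^\circ\Sigma(t_0)+\Xi.$$
*Here $\Lambda>0$, the vector $\zeta_0$ equals $1$ outside the drain coordinates, and $H\succeq0$ is supported on the drain coordinates.*

**Proof.** The disturbance can produce any sequence of states, so it suffices to specify the states and inputs. We have
$$\bar\Sigma(t_0)-P^\circ\Sigma(t_0)=\sum_{t<t_0}\big(x(t+1)-P^\circ\zeta(t)\big)\zeta(t)^\top-P^\circ\Sigma(0).\tag{13}$$

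Choose the drain entries of $\zeta_0$ positive and so large that $P^\circ\zeta_0>0$. Choose a basis $f_1,\dots,f_N$ and vectors $g_1,\dots,g_N$ with
$$2\sum_kf_kf_k^\top=Q-\Sigma(0),\qquad2\sum_kg_kf_k^\top=\Xi+P^\circ\Sigma(0).$$
Consider the $2N$ transitions from $\zeta=L\zeta_0\pm f_k$ to $y=P^\circ\zeta\pm g_k$, with matching signs. All these vectors are nonnegative for large $L$. Together the transitions add $Q-\Sigma(0)+2NL^2\zeta_0\zeta_0^\top$ to $\Sigma$. They add $\Xi+P^\circ\Sigma(0)$ to the sum in (13).

It remains to join them into one trajectory. Fix an integer $J\ge1/(1-a)$, and let $\tau>0$ solve
$$J(1-a)-1+\tau-a\tau^2=0.$$
After each transition, let the state equal $y$ at $J$ consecutive times, then $\tau y$, and then $0$. During these steps, assign all mass to the drains.

Let $\zeta_y$ denote $y$ placed on the drain coordinates. These steps add a nonnegative multiple of $\zeta_y\zeta_y^\top$ to $\Sigma$. Their contribution to (13) is
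$$\big((J-1)(1-a)+(\tau-a)-a\tau^2\big)\,y\zeta_y^\top=0.$$
A step from the zero state changes neither correlation matrix. We use such a step to reach the start of the next transition, and finally to reach $\bar x$. ∎

The instances of A.5 satisfy the hypothesis with $a=1-1/R$. Taking $\Xi=0$ realizes them exactly.

### A.8 Proof of Theorem 2

**(i)** Let $v_t$ be the solution at time $t$, and put
$$W(t)=v_t^\top x(t),\qquad\Delta_t=\Delta(v_t,v_{t+1}),\qquad f(t)=\frac{p^\top|B\epsilon(t)+w(t)|}{1-\theta}.$$
Since the states are nonnegative, (4) gives
$$W(t+1)\le(1+\Delta_t)\big(W(t)-\sigma c_{K(t)}^\top x(t)+f(t)\big).\tag{14}$$
By Lemmas 3(b) and 4, $\Delta_t\to0$. Also $c_{K(t)}^\top x(t)\ge W(t)/R$. So for some $q<1$ and all large $t$,
$$W(t+1)\le qW(t)+2f(t).$$
Hence $W$ is summable. Since $v_t\ge\sigma\mathbf 1$, the cost is finite.

If $\theta<1/3$, Lemma 3(b) gives $\sum_t\Delta_t\le\beta D/(1-3\theta)$. Let $\Pi_t=\prod_{k=t_0}^{t-1}(1+\Delta_k)\ge1$. Dividing (14) by $\Pi_{t+1}$ and summing yields
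$$\frac{\sigma}{\Pi_\infty}\sum_{t\ge t_0}c_{K(t)}^\top x(t)\le W(t_0)+\sum_{t\ge t_0}f(t).$$
Now (5) follows from $\Pi_\infty\le\exp(\sum_t\Delta_t)$ and $v_{t_0}\le p/(1-\theta)$.

**(ii)** Take the plant of Section 4, with $h\beta$ fixed in the interval $(1/3,\min\{\theta,1/2\})$ and with $\mu>1$ satisfying (7). The argument also covers $\mu=1$. Let $P^\circ$ be the nominal estimate.

*Step 1: the gain under a small perturbation.* Consider an estimate $P^\circ+\mathbf 1y^\top$ with $\|y\|=O(\eta)$. For small $\eta$, its error is below $\min\{\theta,1/2\}/\beta$. By Theorem 1, a solution exists, and every solution $v$ satisfies $\|v\|\le2\beta$.

At state $i$, equation (2) says that the largest of four expressions equals $1$. For the idle, drain, slow and transfer actions, their nominal values are
$$0,\qquad(1/\beta-h)v_i,\qquad h(v_1+v_2),\qquad v_i-\mu v_j.$$
The perturbation subtracts $y_{i,a}(v_1+v_2)=O(\eta)$ from the expression for action $a$. Call an action *tight* if its expression equals $1$. Since some action is tight, $v_1+v_2>0$.

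The slow and transfer inequalities give $(1+\mu)v_i\le1+\mu/h+O(\eta)$. By (7), no drain is tight for small $\eta$, and neither is an idle action. The two transfer expressions sum to at most $O(\eta)$, so they cannot both be tight.

Suppose that $y_{i,\mathrm{sl}}>y_{j,\mathrm{sl}}$. The slow expression at $i$ is then smaller than the one at $j$, so it is not tight. Hence only transfer is tight at $i$, and only slow is tight at $j$. These two linear equations are independent, so the solution and the greedy gain are unique. The true closed-loop matrix has eigenvalues $0$ and $1-h$.

*Step 2: the initial experiment.* In the coordinates of A.7, put
$$d_{\rm sl}=e_{1,\rm sl}-e_{2,\rm sl},\qquad d_{\rm tr}=e_{1,\rm tr}-e_{2,\rm tr},\qquad\psi=\eta(e_{1,\rm tr}+e_{2,\rm tr}).$$
Choose $\nu$ with $\nu I\succ\Sigma(0)$. Apply Lemma 5 with $\bar x=e_1$, $\Xi=\mathbf 1\psi^\top$ and
$$Q=\nu I+\nu(d_{\rm sl}-d_{\rm tr})(d_{\rm sl}-d_{\rm tr})^\top+\tfrac12e_{2,\rm tr}e_{2,\rm tr}^\top .$$
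Set $w=\epsilon=0$ from $t_0$ on.

As long as all the mass sits at one state and is transferred, the new data agree exactly with $P^\circ$. So $\bar\Sigma-P^\circ\Sigma$ stays constant, and the estimate is $P^\circ+\mathbf 1y(t)^\top$, where
$$y(t)=\Sigma(t)^{-1}\psi,\qquad\Sigma(t)=S+\sum_{i=1}^2n_i(t)\,e_{i,\rm tr}e_{i,\rm tr}^\top,$$
$$S=\nu I+\nu(d_{\rm sl}-d_{\rm tr})(d_{\rm sl}-d_{\rm tr})^\top+\Lambda\zeta_0\zeta_0^\top+H.$$
Initially $(n_1,n_2)=(0,\tfrac12)$. Transferring a mass $\chi$ out of state $i$ adds $\chi^2$ to $n_i$. Since $\Sigma(t)\succeq\nu I$, we have $\|y(t)\|\le\sqrt2\,\eta/\nu$. One small value of $\eta$ therefore makes Step 1 valid at all times.

*Step 3: the sign of the asymmetry.* Multiply $\Sigma y=\psi$ by $d_{\rm sl}^\top$. This gives
$$3d_{\rm sl}^\top y=2d_{\rm tr}^\top y .$$
The matrix $S$ is invariant under the permutation that swaps the two slow coordinates, swaps the two transfer coordinates, and fixes the rest. Its Schur complement on the transfer coordinates therefore has equal diagonal entries. Eliminating the other coordinates from $\Sigma y=\psi$ gives
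$$\begin{bmatrix}a_0+n_1&b_0\\b_0&a_0+n_2\end{bmatrix}\begin{bmatrix}y_{1,\rm tr}\\y_{2,\rm tr}\end{bmatrix}=\eta\begin{bmatrix}1\\1\end{bmatrix}$$
for some constants $a_0,b_0$, and this matrix is positive definite. Thus $d_{\rm tr}^\top y$ is a positive multiple of $n_2-n_1$, and so is $d_{\rm sl}^\top y$. By Step 1, the state with the smaller $n_i$ transfers.

*Step 4: induction.* Suppose $x(t)=\chi e_i$ and $0<n_j-n_i<\chi^2$, as is the case at $t_0$. Then state $i$ transfers, and $x(t+1)=\mu\chi e_j$. After the update,
$$0<n_i-n_j<\chi^2\le(\mu\chi)^2 .$$
The hypothesis thus holds again with $i$ and $j$ exchanged. Hence $\|x(t)\|_1=\mu^{t-t_0}$ for all $t\ge t_0$. ∎

### A.9 Proof of Theorem 3

We use three known results.

**(F1)** A Pure-Circuit instance consists of variables with values in $\{0,1,\bot\}$, each of which is the output of exactly one gate.

- A NOR gate has two inputs. It must output $1$ if both are $0$, and it must output $0$ if either is $1$.
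- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding an assignment that satisfies all gates is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

**(F2)** Suppose a self-map of a rational box is given by a circuit with rational constants and the operations $+$, $\min$, $\max$ and multiplication by constants. Then finding an exact fixed point is in PPAD (Etessami and Yannakakis, 2010).

**(F3)** Let $f:[-1,1]^n\to[-1,1]^n$ be nonexpansive in the maximum norm and given by a dyadic evaluation oracle. Then a dyadic point $y$ with $\|f(y)-y\|\le2^{-q}$ can be found in time polynomial in $n$ and $q$. We use the formulation of Lu et al. (2026, Lemma 4); see also Fearnley (2026). This result is needed only for $\theta=1/3$.

For $\theta\le1/2$, consider the truncated equation
$$v=\min(R\mathbf 1,\hat T(v)),\qquad v\in[0,R]^n.\tag{15}$$
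By Lemma 2(b), its right side maps $[0,R]^n$ into itself. A solution of (15) satisfies $v\le\hat T(v)$, so $v\in\mathcal B$ by Lemma 2(a). Lemma 2(b) then gives $\hat T(v)\le R\mathbf 1$. Thus every solution of (15) solves (2).

**(i)** First find a positive model $\Theta'$ with $d(\Theta',\hat\Theta)\le\rho$. Positivity means that
$$A'^\top e_k+\sum_i\min\{B_i'^\top e_k,0\}E_i\ge0\qquad\text{for all }k.$$
This is a linear feasibility problem of polynomial size, and the true plant shows that it is feasible.

For $y\in[0,R]^n$, define
$$G_y(v)=\min\Big(R\mathbf 1,\ \min_{K\in\mathcal K}\big[c_K+M_K'v+(\hat M_K-M_K')y\big]\Big).$$
The map $G_y$ is monotone and concave, with $G_y(0)\ge\sigma\mathbf 1$. It maps $[0,R]^n$ into itself, so it has a fixed point $F(y)$.

By Lemma 1, $F(y)$ is the unique maximizer of $\mathbf 1^\top v$ subject to $0\le v\le G_y(v)$. The minimum over $K$ separates into blocks, as it does for $T$. So $F(y)$ is computed by a linear program of polynomial size.

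By (3), $\|G_y(v)-G_{y'}(v)\|\le\rho\|y-y'\|$. Lemma 1 gives $F(y')\le(1+\rho\|y-y'\|/\sigma)F(y)$, and likewise with $y$ and $y'$ exchanged. Therefore
$$\|F(y)-F(y')\|\le\frac\kappa\sigma\|y-y'\|=\frac{\theta}{1-2\theta}\|y-y'\|.$$

We can now find $y$ with $\|F(y)-y\|\le2^{-q}$ in time polynomial in $q$ and the input size. For fixed $\theta<1/3$, iterate the contraction $F$, rounding down to a grid of mesh $2^{-O(q)}$ after each step. For $\theta=1/3$, rescale the box and apply (F3). In either case, $v=F(y)$ satisfies (15) up to a residual of at most $\rho2^{-q}$.

To obtain the exact solution, record which term attains each inner and outer minimum in (15) at $v$. The points of $[0,R]^n$ at which the same terms attain these minima form a polytope, on which the right side of (15) is affine. Minimizing the norm of the residual over this polytope is a linear program. Its size is polynomial in the input size, independently of $v$ and $q$.

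The value of this program is therefore either zero or at least $2^{-q_0}$, where $q_0$ is a known polynomial in the input size. For $q>q_0$ the value must be zero, and a minimizer solves (15).

**(ii)** Membership in PPAD follows from (15) and (F2).

For hardness, note that $\kappa>1/2$. Choose a rational $\Gamma>1$ with $\Gamma/(1+\Gamma)<\kappa$, and an integer $L$ with $\Gamma^L\ge5$. For $c\in\{1/4,3/4\}$, the two equations
$$\xi'=\max\{0,\ 1+(\Gamma-1)c-\Gamma\xi\},\qquad\xi''=\max\{0,\ 1-\xi'\}$$
have the form (12) and satisfy (11). They make $\xi''$ equal to $c+\Gamma(\xi-c)$, clipped to $[0,1]$.

A chain of $L$ such pairs computes $\phi_c(\xi)$, defined as $c+\Gamma^L(\xi-c)$ clipped to $[0,1]$. In particular, $\phi_c(\xi)=1$ for $\xi\ge c+0.15$, and $\phi_c(\xi)=0$ for $\xi\le c-0.15$.

Given a Pure-Circuit instance, implement its gates by
$$\text{NOR}:\ \ \phi_{1/4}\big(\max\{0,\tfrac12-\tfrac12\xi_1-\tfrac12\xi_2\}\big),\qquad\text{PURIFY}:\ \ \big(\phi_{1/4}(\xi),\ \phi_{3/4}(\xi)\big).$$
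Only finitely many coefficient values occur, so one rational $\eta$, depending only on $\theta$, works at every state. Each output is computed by a chain of bounded length with bounded Lipschitz constants. Hence, for some $\delta=\delta(\theta)>0$, a residual of at most $\delta$ places every output within $0.1$ of the displayed function of its inputs. In particular, every circuit variable is at least $-0.1$.

Decode $\xi\le0.1$ as $0$, $\xi\ge0.9$ as $1$, and any other value as $\bot$.

- At a NOR gate, the argument of $\phi_{1/4}$ is at least $0.4$ if both inputs decode to $0$. It is at most $0.1$ if either input decodes to $1$.
- At a PURIFY gate, both outputs reproduce an input that decodes to $0$ or $1$. For any input, the first output decodes to $1$ if $\xi\ge1/2$, and the second decodes to $0$ if $\xi\le1/2$.

All gates are satisfied, so (F1) proves hardness.

**(iii)** For membership in NP, guess a minimizing term in each block. What remains is a linear feasibility problem.

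For hardness we reduce from 3-SAT, using A.5 with $\kappa>1$. For each pair of complementary literals $\ell,\bar\ell$, impose
$$\xi_\ell=\max\{0,1-3\xi_{\bar\ell}\},\qquad\xi_{\bar\ell}=\max\{0,1-3\xi_\ell\}.$$
The solutions of this pair are $(1,0)$, $(0,1)$ and $(1/4,1/4)$.

For each clause $C$, add a state with an input of type
$$\alpha=0,\qquad\gamma=\frac1{3-\eta}\sum_{\ell\in C}e_\ell .$$
This is admissible for small $\eta$. By (10), the equation at this state is solvable exactly when $\gamma^\top v\le1$, and in that case $v_C=1$ solves it.

The condition $\gamma^\top v\le1$ reads $\sum_{\ell\in C}\xi_\ell\ge1$. It holds exactly when some literal of $C$ has $\xi_\ell=1$. Since complementary literals cannot both have value $1$, equation (2) has a solution if and only if the formula is satisfiable. ∎

### A.10 Proof of Theorem 4

**(i)** The map $\bar T$ is monotone, and $\bar T(0)=s$. Its components are concave, because each maximizes a concave function of $y$ under constraints that are jointly convex in $(y,v)$. By (3) and monotonicity of $T$,
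$$\hat T(v)\le\bar T(v)\le T(v)+\rho\|v\|\mathbf 1.$$
By Lemma 2(b), $\bar T$ maps $\mathcal B$ into itself. Tarski's theorem gives a fixed point $\bar p\in\mathcal B$, and $\bar p\ge\bar T(0)=s$.

By Lemma 1, any nonnegative fixed point dominates every $v$ with $0\le v\le\bar T(v)$. This proves uniqueness. These vectors $v$ are exactly the feasible ones in (6), so $\bar p$ is the optimizer.

If two estimates satisfying Assumption 1 are at distance $\delta$, their majorants differ by at most $\delta\|v\|$ at $v$. Lemma 1 therefore gives
$$\Delta(\bar p,\bar p')\le R\delta.\tag{16}$$

**(ii)** Let $v_t=\bar p(t)$ and $W(t)=v_t^\top x(t)$, so that $\|x(t)\|_1\le W(t)\le R\|x(t)\|_1$. We have $v_t\ge c_{K(t)}+\hat M_{K(t)}v_t$ and
$$x(t+1)=\big(\hat A(t)+\hat B(t)K(t)\big)x(t)+\hat B(t)\epsilon(t)+\pi(t).$$
With $\Delta_t=\Delta(v_t,v_{t+1})$, it follows that
$$W(t+1)\le(1+\Delta_t)\Big((1-1/R)W(t)+R\|\hat B(t)\epsilon(t)+\pi(t)\|_1\Big).$$
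By (16) and Lemma 4, $\Delta_t\to0$. The estimates converge by A.4, so $\hat B(t)\epsilon(t)\to0$. Lemma 4 also gives $\|\pi(t)\|_1=o(1)(1+W(t))$. Hence
$$W(t+1)\le(1-1/R+o(1))W(t)+o(1),$$
which implies $W(t)\to0$.

**(iii)** Since $\bar p\in\mathcal B$ and $\bar p\ge\hat T(\bar p)$, Lemma 2(c) applies. It gives the bound on $p_K$ and, through (4), inequality (14). By (16), $\sum_t\Delta_t\le\beta D/(1-\theta)$. The summation in A.8 now gives the cost bound.

*The final claim.* Let $n=1$, $E=s=1$ and $r=0$, with $m$ inputs. Put
$$A=\hat A=1-1/\beta+2\rho,\qquad \hat B=-\rho\mathbf 1^\top .$$
For each $j$, the plant with $B=-2\rho e_j^\top$ is positive, has $p=\beta$, and lies at distance $\rho$ from the estimate.

Any gain $K\ge0$ with $\mathbf 1^\top K\le1$ has an entry $K_j\le1/m$. For the corresponding plant,
$$A+BK\ge1+\frac{2\theta(1-1/m)-1}{\beta}.$$
This exceeds $1$ when $\theta>1/2$ and $m$ is large. ∎
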